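\documentclass[10pt, a4paper, oneside, reqno]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rl}{\underline{\R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\erro}{\mathcal{E}_{\star}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\fp}{\tilde{\theta}}
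\DeclareMathOperator{\spn}{sp}

\title{The Exact Approximability of the Max-Plus Bellman Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far the limit of max-plus fitted Q-iteration (MP-FQI) is from minimizing the empirical Bellman error, and how much closer an efficient algorithm can get.
On data that cover their successor states, the limit is within a factor $1/(1-\gamma)$ of the minimum, and this factor is attained.
We then add a two-sided correction stage that comes arbitrarily close to the global minimum of this non-convex problem, in time nearly linear in the size of the data for fixed accuracy and discount factor.
More generally, we let the Bellman operator combine several successors through any monotone, translation-equivariant map, such as a mean or a risk measure.
For every such map, we determine the best guarantee achievable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
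It is an explicit function of the amount by which the map fails to be max-plus additive.
In particular, an approximation scheme exists only in the max-plus additive case, while for worst-case and median targets MP-FQI is already optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In offline reinforcement learning (RL), a Q-function is fitted to a fixed batch of transitions, and its quality has to be judged without further interaction.
The usual measure is the Bellman error.
For instance, a Q-function whose Bellman error is at most $\epsilon$ everywhere has a greedy policy that loses at most $2\epsilon/(1-\gamma)$, where $\gamma$ is the discount factor~\cite{WB93}.

Minimizing this error over a parametric class is a non-convex problem.
Gradient methods go back to Baird~\cite{Baird95}; see Lee and Yang~\cite{LY26} for a recent study of the stationary points in the control setting.
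For linear features, Petrik and Zilberstein~\cite{PZ10} showed that global minimization in the $\infty$-norm is NP-hard, and they approached it by bilinear programming.
Fitted Q-iteration (FQI)~\cite{Ernst05} replaces the problem by a sequence of regressions.
Xie and Jiang~\cite[App.~C]{XJ20} observed that such iterations need not control the Bellman error on the data.

Max-plus (MP)-linear approximators, which are well established in deterministic optimal control~\cite{FM00,AGL08}, make FQI convergent.
Liu and Kolarijani~\cite{LK24} used the MP additivity of the empirical Bellman operator to reduce the empirical Bellman equation (BE) to a system $F\boxtimes\theta=G\boxtimes(\gamma\theta)$.
Their algorithm, MP-FQI, treats this system by successive $\infty$-norm regressions and converges at a linear rate.
They do not determine whether the limit solves the system when it is solvable, or how its error compares with the least possible one.
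The available bounds for MP and min-plus projected iterations~\cite{LB14,Bach19} concern a different quantity, the distance to the optimal value function.
The closest work on the minimization itself is by Gaubert and Sergeev~\cite{GS13}, who compute the least Chebyshev distance between the two sides of an \emph{undiscounted} MP system through mean payoff games.
Their method relies on non-expansive maps, whereas discounting makes one of the two relevant maps expand by the factor $1/\gamma$.

This paper asks \emph{how small a Bellman error can be reached efficiently with MP-linear features}.
To isolate the role of MP additivity, we allow each sample to have $m$ successors whose values are combined by an aggregator $\phi$; the setting of~\cite{LK24} is $m=1$.
The answer is the function
\begin{equation}\label{eq:Gamma}
\Gamma(E)\Let E+\frac{\gamma}{2}\,\mu\!\left(\frac{2E+\kappa}{1-\gamma}\right).
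\end{equation}
Here $\mu(\Delta)\in[0,\Delta]$ measures the failure of MP additivity of $\phi$ at scale $\Delta$, and $\kappa\geq0$ measures how poorly the samples cover their successors.
With $\erro$ denoting the least empirical Bellman error, our \textbf{contributions} are the following.
\textbf{(i)}~The limit of MP-FQI has error at most $(\erro+\gamma\kappa/2)/(1-\gamma)$, and this bound is attained for all values of the parameters (Theorem~\ref{thm:fqi}).
\textbf{(ii)}~The two-sided MP-FQI Algorithm~\ref{alg:main} reaches the error $\Gamma(\erro+\epsilon)$ (Theorem~\ref{thm:acc}), at a cost that is nearly linear in the size of the data and in $1/\epsilon$ (Theorem~\ref{thm:comp}).
In the setting of~\cite{LK24}, this error is $\erro+\epsilon$.
\textbf{(iii)}~For every aggregator and every rational discount factor, improving on $\Gamma$ is NP-hard (Theorem~\ref{thm:hard}).
Thus MP additivity, which serves in~\cite{LK24} to simplify the iterations, is exactly the property that makes global minimization tractable.
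We are not aware of an earlier approximation scheme or inapproximability result for this problem.

Section~\ref{sec:prelim} sets up the problem.
Sections~\ref{sec:fqi}, \ref{sec:two} and~\ref{sec:hard} contain the three results in the order above.
Section~\ref{sec:ex} evaluates $\Gamma$ for common aggregators, and Section~\ref{sec:final} discusses the limitations.
The proofs are collected in Appendix~\ref{app:proof}.

\textbf{Notations.}
We write $\Rl=\R\cup\{-\infty\}$ and $[1:n]=\{1,\ldots,n\}$.
Entries of vectors and matrices are $[v]_i$ and $[A]_{i,j}$, and $[A]_{\cdot,j}$ is a column.
The vector of ones is $e$, and $e_l$ is the $l$-th unit vector.
Inequalities, the maximum $\vee$ and the minimum $\wedge$ of vectors are entrywise.
The MP product is $[A\boxtimes v]_i=\max_j\{[A]_{i,j}+[v]_j\}$, and $\spn(v)=\max_i[v]_i-\min_i[v]_i$.

\section{Problem statement and preliminaries}\label{sec:prelim}

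\subsection{Empirical Bellman error}
Fix $\gamma\in(0,1)$ and features $f:\mathsf{X}\times\mathsf{U}\to\Rl^p$ on a state-action space.
The MP-linear Q-function with parameter $\theta\in\R^p$ is $Q_\theta(z)=f(z)\tr\boxtimes\theta$.
Its state value is
\[
\max_u Q_\theta(x,u)=g(x)\tr\boxtimes\theta,\qquad\text{where } [g]_j(x)\Let\max_u[f]_j(x,u).
\]
As in~\cite{LK24}, these maxima are taken to be attained and precomputed.

The data are $n$ samples, each consisting of a state-action pair $z_i$, a reward $r_i$, and successor states $x^+_{i1},\ldots,x^+_{im}$.
The values of the successors are combined by an \emph{aggregator}, that is, a map $\phi:\R^m\to\R$ such that
\[
y\leq y'\ \Rightarrow\ \phi(y)\leq\phi(y'),\qquad \phi(y+ce)=\phi(y)+c\quad(c\in\R),\qquad\phi(0)=0.
\]
Every aggregator is non-expansive in the $\infty$-norm.
Weighted means give the usual expected targets, and the minimum gives robust targets.
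For $m=1$, the only aggregator is the identity.

Let $F\in\Rl^{n\times p}$ have the rows $f(z_i)\tr$, and let $M_i\in\Rl^{m\times p}$ have the rows $g(x^+_{il})\tr$.
These matrices and the rewards are the input of our problem.
The targets, the residual and the empirical Bellman error are
\[
[\T\theta]_i\Let r_i+\gamma\,\phi(M_i\boxtimes\theta),\qquad R(\theta)\Let\T\theta-F\boxtimes\theta,\qquad\err(\theta)\Let\norm{R(\theta)}_\infty.
\]
The empirical BE is $R(\theta)=0$, and we wish to approach $\erro\Let\inf_{\theta\in\R^p}\err(\theta)$.

The map $\T$ is monotone and satisfies $\T(\theta+ce)=\T\theta+\gamma ce$, so that $R(\theta+ce)=R(\theta)-(1-\gamma)ce$.
By \emph{centering} $\theta$, we mean adding the multiple of $e$ that makes the largest and the smallest residual sum to zero.
The error then becomes $\frac12\spn R(\theta)$. Hence
\begin{equation}\label{eq:span}
2\erro=\inf_\theta\,\spn R(\theta)=\inf\{s\geq0:\Theta_s\neq\emptyset\},\qquad \Theta_s\Let\{\theta\in\R^p:0\leq R(\theta)\leq se\}.
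\end{equation}

The next two assumptions are in force throughout. The first is the non-degeneracy condition of~\cite{LK24}.

\begin{As}\label{as:finite}
The matrix $F$ has a finite entry in every row and in every column, and each $M_i$ has a finite entry in every row.
\end{As}

\begin{As}[Coverage]\label{as:cover}
We are given $\kappa\geq0$ with the following property.
For every successor $x$ in the data and every $j$ with $[g]_j(x)>-\infty$, there is a sample $i$ such that $[f]_j(z_i)>-\infty$ and
\begin{equation}\label{eq:cover}
[f]_k(z_i)-[f]_j(z_i)\leq[g]_k(x)-[g]_j(x)+\kappa,\qquad\forall k\in[1:p].
\end{equation}
\end{As}

In words, a feature that attains the maximum at a successor comes within $\kappa$ of attaining it at some sample.

\begin{Rem}[Values of $\kappa$]\label{rem:kappa}
(a)~If $(x,u)$ is sampled for every successor $x$ and every action $u$, then $\kappa=0$ is valid: take $z_i=(x,u)$ with $u$ maximizing $[f]_j(x,\cdot)$.
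(b)~If the features are the MP indicators of a partition (equal to $0$ on one cell and $-\infty$ elsewhere), then $\kappa=0$ is valid: take any $z_i$ in the $j$-th cell.
(c)~Suppose, as in the experiments of~\cite{LK24}, that each feature is a $c$-Lipschitz function of the state plus the MP indicator of an action.
If every action is sampled within distance $h$ of every successor, then $\kappa=2ch$ is valid.
(d)~For real-valued features, some finite $\kappa$ is always valid.
\end{Rem}

\subsection{Max-plus FQI}
MP-FQI iterates the map $\D:\R^p\to\R^p$ given by
\[
[\D\theta]_j\Let\min\big\{[\T\theta]_i-[F]_{i,j}\ :\ [F]_{i,j}>-\infty\big\}.
\]
By construction, $F\boxtimes\theta'\leq\T\theta$ holds if and only if $\theta'\leq\D\theta$.
The map $\D$ is monotone and $\D(\theta+ce)=\D\theta+\gamma ce$.
It is therefore a $\gamma$-contraction in the $\infty$-norm, with a unique fixed point $\fp$.
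We have $R(\fp)\geq0$, with equality in every row that attains one of the minima above.
Centering $\fp$ thus gives
\[
\theta^{(\infty)}\Let\fp+\frac{\Vert R(\fp)\Vert_\infty}{2(1-\gamma)}\,e,\qquad\err(\theta^{(\infty)})=\tfrac12\Vert R(\fp)\Vert_\infty.
\]
For $m=1$, this is the limit of the successive regressions, as shown in~\cite[Sec.~3.2]{LK24}.
We call it the limit of MP-FQI for every $m$.

\subsection{The defect of MP additivity}
An aggregator is \emph{MP additive} if $\phi(y\vee y')=\max\{\phi(y),\phi(y')\}$ for all $y,y'$.
For a general aggregator, we define the \emph{defect} at scale $\Delta\geq0$ by
\begin{equation}\label{eq:mu}
\mu(\Delta)\Let\sup_{y\in\R^m}\Big\{\phi(y)-\max_{l\in[1:m]}\phi\big(y-\Delta(e-e_l)\big)\Big\}.
\end{equation}
This completes the definition~\eqref{eq:Gamma} of $\Gamma$. The following lemma explains the name.

\begin{Lem}[Properties of the defect]\label{lem:mu}
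For every aggregator $\phi$, the following hold.
\begin{itemize}
\item[(i)] $\mu(0)=0$ and $0\leq\mu(\Delta+c)-\mu(\Delta)\leq c$ for all $\Delta,c\geq0$.
\item[(ii)] If $y^1,\ldots,y^k\in\R^m$ have pairwise distances at most $\Delta$ in the $\infty$-norm, then $\phi(\bigvee_jy^j)\leq\max_j\phi(y^j)+\mu(\Delta)$.
\item[(iii)] If $\phi$ is MP additive, then $\mu\equiv0$. Otherwise, $\mu(\Delta)>0$ for every $\Delta>0$.
\end{itemize}
\end{Lem}

\section{Bellman error of max-plus FQI}\label{sec:fqi}

The fixed point $\fp$ is the greatest solution of the one-sided inequality $R(\theta)\geq0$, and nothing in its definition bounds the residual from above.
It nevertheless tells us where to look for solutions of the two-sided inequality. Set
\[
\Delta_s\Let\frac{s+\kappa}{1-\gamma},\qquad\text{so that}\qquad 2\,\Gamma(s/2)=s+\gamma\mu(\Delta_s).
\]

\begin{Lem}[Localization]\label{lem:loc}
If $\Theta_s\neq\emptyset$, then there is $\theta^\circ\in\Theta_s$ with $\fp-\Delta_se\leq\theta^\circ\leq\fp$.
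\end{Lem}

This lemma yields the exact worst case of MP-FQI.

\begin{Thm}[Bellman error of MP-FQI]\label{thm:fqi}
We have
\begin{equation}\label{eq:fqi}
\err(\theta^{(\infty)})\leq\frac{\erro+\gamma\kappa/2}{1-\gamma}.
\end{equation}
For every $\gamma$ and $\phi$ and all $E,\kappa\geq0$, there are data with $n=3$, $p=2$ and $\erro=E$ for which equality holds.
\end{Thm}

For $\kappa=0$, MP-FQI therefore solves the empirical BE whenever a solution exists, and in general it can lose a full factor $1/(1-\gamma)$.
For any $\kappa>0$, it can miss an exact solution.

\section{Two-sided max-plus FQI}\label{sec:two}

We now search the box of Lemma~\ref{lem:loc} for a better parameter.
If $\phi$ is MP additive, then $\Theta_s$ is closed under $\vee$.
Constraints of this kind can be treated by repeatedly lowering upper bounds on the variables.
This principle is due to Jeavons and Cooper~\cite{JC95} for finite domains; see also the alternating method for MP systems~\cite{CB03} and the discussion of bound propagation in~\cite{BKNV11}.
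Its cost grows with the size of the domain, which Lemma~\ref{lem:loc} makes proportional to $s+\kappa$.
For a general $\phi$, we apply the same principle to an MP additive lower approximation of $\T$ on the box.

\subsection{Algorithm}
Fix a step $\delta>0$ and a vector $\hi$ with $\fp\leq\hi\leq\fp+\delta e$. For a level $s\geq0$, let
\begin{equation}\label{eq:box}
K\Let\lceil\Delta_s/\delta\rceil+1,\qquad\lo\Let\hi-K\delta e.
\end{equation}
For $i\in[1:n]$, $j\in[1:p]$ and $\tau\in\R$, define
\[
y_{ij}(\tau)\Let(M_i\boxtimes\lo)\vee\big([M_i]_{\cdot,j}+\tau e\big),\qquad\psi_{ij}(\tau)\Let r_i+\gamma\,\phi\big(y_{ij}(\tau)\big).
\]
For $\tau\geq[\lo]_j$, the number $\psi_{ij}(\tau)$ is the $i$-th target when the $j$-th parameter equals $\tau$ and all the others are at their lower bounds.

Algorithm~\ref{alg:test} maintains a parameter $\theta$, together with upper estimates $a$ of $\T\theta$ and $b$ of $F\boxtimes\theta$.
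A pair $(i,j)$ is called \emph{violated} if
\begin{equation}\label{eq:viol}
[F]_{i,j}+[\theta]_j-\delta>[a]_i\qquad\text{or}\qquad\psi_{ij}\big([\theta]_j-\delta\big)>[b]_i+s.
\end{equation}
The first condition is the one enforced by MP-FQI.
The second says that the $j$-th parameter alone already makes the $i$-th target too large.
The estimates are refreshed only when they are off by more than $\delta$.
This allows an amortized operation count of the kind used for energy games~\cite{BCDGR11}.

\begin{algorithm}[t]
\begin{small}
\caption{Level test $\textsc{Test}(s)$}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE level $s$; step $\delta$; upper bound $\hi$.
\ENSURE a vector $\theta\in\R^p$, or failure.
\STATE compute $\lo$ as in~\eqref{eq:box}; $\theta\gets\hi$; $a\gets\T\theta$; $b\gets F\boxtimes\theta$;
\WHILE{some pair $(i,j)$ is violated}
\STATE $[\theta]_j\gets[\theta]_j-\delta$; if $[\theta]_j<[\lo]_j$, stop with failure;
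\FOR{each $k$ with $[a]_k>[\T\theta]_k+\delta$ or $[b]_k>[F\boxtimes\theta]_k+\delta$}
\STATE $[a]_k\gets[\T\theta]_k$; $[b]_k\gets[F\boxtimes\theta]_k$;
\ENDFOR
\ENDWHILE
\STATE output $\theta$.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{Prop}[Level test]\label{prop:test}
$\textsc{Test}(s)$ stops after at most $pK+1$ decrements.
If it fails, then $\Theta_s=\emptyset$.
Otherwise, its output satisfies $\frac12\spn R(\theta)\leq\Gamma(s/2)+3\delta$.
\end{Prop}

Algorithm~\ref{alg:main} obtains $\hi$ from MP-FQI and then searches for the level. It does not need to know $\mu$.

\begin{algorithm}[t]
\begin{small}
\caption{Two-sided MP-FQI}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE data $F$ and $\{r_i,M_i\}_{i\in[1:n]}$; $\gamma$; $\phi$; $\kappa$; accuracy $\epsilon>0$.
\ENSURE MP coefficients $\theta\in\R^p$.
\STATE $\delta\gets\epsilon/4$; starting from $\theta=0$, iterate $\theta\gets\D\theta$ until $\norm{\D\theta-\theta}_\infty\leq(1-\gamma)\delta/2$;
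\STATE $\hi\gets\theta+\frac\delta2e$; $s_-\gets0$; $s_+\gets\delta$;
\WHILE{$\textsc{Test}(s_+)$ fails}
\STATE $s_-\gets s_+$; $s_+\gets2s_+$;
\ENDWHILE
\WHILE{$s_+-s_->\delta$}
\STATE $s\gets(s_-+s_+)/2$; if $\textsc{Test}(s)$ fails, then $s_-\gets s$, else $s_+\gets s$;
\ENDWHILE
\STATE center the output of $\textsc{Test}(s_+)$ and return it.
\end{algorithmic}
\end{small}
\end{algorithm}

\subsection{Analysis}
We count arithmetic operations and comparisons, and we charge $\ord(m)$ operations for one evaluation of $\phi$.

\begin{Thm}[Accuracy of two-sided MP-FQI]\label{thm:acc}
Algorithm~\ref{alg:main} terminates, and its output satisfies $\err(\theta)\leq\Gamma(\erro+\epsilon)$.
In particular, if $m=1$, or more generally if $\phi$ is MP additive, then $\err(\theta)\leq\erro+\epsilon$.
\end{Thm}

\begin{Thm}[Complexity of two-sided MP-FQI]\label{thm:comp}
In addition to the run of MP-FQI in its first line, Algorithm~\ref{alg:main} uses
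\[
\ord\left(\frac{nmp\log(2p)}{1-\gamma}\Big(1+\frac{\erro+\kappa}{\epsilon}\Big)\log\Big(2+\frac{\erro}{\epsilon}\Big)\right)
\]
operations.
\end{Thm}

For $m=1$, poor coverage thus affects only the running time.
If also $\kappa=0$ and $\epsilon$ is a fixed fraction of $\erro$, the correction costs as much as $\ord(\log(2p)/(1-\gamma))$ further iterations of MP-FQI.

\begin{Rem}[Variational MP-FQI]
The proofs use only the matrices.
They therefore cover any system $F\boxtimes\theta=G\boxtimes(\gamma\theta)$, by taking $m=1$, $r=0$ and $M_i$ equal to the $i$-th row of $G/\gamma$.
This includes the variational BE of~\cite[Sec.~4]{LK24}, provided its matrices satisfy Assumptions~\ref{as:finite} and~\ref{as:cover}.
\end{Rem}

\section{A matching lower bound}\label{sec:hard}

We next show that the defect term in $\Gamma$ cannot be reduced by any efficient algorithm, unless $\mathrm{P}=\mathrm{NP}$.

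\subsection{Reduction}
The defect compares two situations: one of the $m$ successors has a high value, or all of them do.
The following lemma makes it hard to decide which situation is forced.
Its proof composes a formula with itself, in the manner of the graph products of Garey and Johnson~\cite{GJ76}; see~\cite{AGH17} for related promise versions of satisfiability.
We say that a set \emph{hits} a family of sets if it intersects each member.

\begin{Lem}[One versus all]\label{lem:sets}
Fix an integer $t\geq1$.
From a 3-CNF formula, one can compute in polynomial time a finite set $\mathcal V$, a nonempty family $\mathcal C$ of nonempty subsets of $\mathcal V$, and a family $\mathcal N$ of subsets of $\mathcal V$ of size $2^t$, with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, then some $L\subset\mathcal V$ hits $\mathcal C$ and has $|L\cap N|=1$ for all $N\in\mathcal N$.
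\item[(ii)] If it is unsatisfiable, then every $L\subset\mathcal V$ that hits $\mathcal C$ contains some $N\in\mathcal N$.
\end{itemize}
\end{Lem}

We attach a feature to each element of $\mathcal V$, and a sample to each member of $\mathcal V$, $\mathcal C$ and $\mathcal N$.
The samples for $\mathcal V$ let each parameter take either end of an interval of the full length $\Delta_s$ in Lemma~\ref{lem:loc}.
Those for $\mathcal C$ force the high parameters to hit $\mathcal C$.
Those for $\mathcal N$ pay the defect when all their parameters are high.

\begin{Thm}[Hardness of improving on $\Gamma$]\label{thm:hard}
Fix an aggregator $\phi$ and rational numbers $\gamma\in(0,1)$, $E,\kappa\geq0$ and $\epsilon>0$.
There is a polynomial-time map from 3-CNF formulas to rational data satisfying Assumptions~\ref{as:finite} and~\ref{as:cover} such that
\[
\erro\leq E+\epsilon\quad\text{if the formula is satisfiable},\qquad\erro\geq\Gamma(E)-\epsilon\quad\text{otherwise}.
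\]
The data have a single action and real-valued features.
If $\kappa=0$, one can also require that every successor is sampled.
\end{Thm}

\subsection{Consequences}
Suppose that a polynomial-time algorithm computes a number in $[\erro,\Gamma'(\erro)]$, where $\Gamma'$ is continuous and non-decreasing.
If $\Gamma'(E)<\Gamma(E)$ at even one point, which we may take to be rational, then Theorem~\ref{thm:hard} with a small $\epsilon$ gives $\mathrm{P}=\mathrm{NP}$.
In this sense, Theorem~\ref{thm:acc} is optimal.
Lemma~\ref{lem:mu}(iii) turns the two theorems into a dichotomy.

\begin{Cor}[Dichotomy]\label{cor:dich}
Fix $\phi$ and a rational $\gamma$.
If $\phi$ is MP additive, then $\erro$ can be approached within any $\epsilon>0$ at the cost stated in Theorem~\ref{thm:comp}.
Otherwise, there is $c>1$ such that approximating $\erro$ within the factor $c$ is NP-hard, even for $\kappa=0$.
\end{Cor}

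For positively homogeneous aggregators, the optimal guarantee is a ratio.

\begin{Cor}[Approximation threshold]\label{cor:ratio}
Fix a rational $\gamma$ and a positively homogeneous, piecewise linear aggregator with rational coefficients.
Consider rational data with $\kappa=0$, and let
\[
\rho\Let1+\frac{\gamma\,\mu(1)}{1-\gamma}.
\]
For every rational $\eta>0$, a vector with $\err(\theta)\leq(1+\eta)\rho\,\erro$ can be computed in time polynomial in the input length and $1/\eta$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves a constant ratio smaller than $\rho$.
\end{Cor}

\begin{Rem}[Comparison with linear features]
With linear features, expected targets and a single action, minimizing the $\infty$-norm Bellman error is a linear program~\cite{GKPV03}.
The hardness in~\cite{PZ10} therefore comes from the maximum over actions.
With MP-linear features, the roles are exchanged: the maximum over actions is harmless, and averaging two successors is already hard.
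\end{Rem}

\section{Examples}\label{sec:ex}

Table~\ref{tab:ex} lists the defects of common aggregators.
Its first three rows follow directly from~\eqref{eq:mu}.
For the last two, the choice $y=0$ gives $\mu(\Delta)\geq\Delta$, and Lemma~\ref{lem:mu}(i) gives the reverse inequality.

\begin{table}[h]
\centering
\begin{small}
\begin{tabular}{lcc}
\toprule
Aggregator & $\mu(\Delta)$ & Threshold $\rho$\\
\midrule
single successor, or maximum & $0$ & $1$\\
mean of two successors & $\Delta/2$ & $(1-\gamma/2)/(1-\gamma)$\\
weighted mean with largest weight $w$ & $(1-w)\Delta$ & $(1-\gamma w)/(1-\gamma)$\\
$k$-th largest entry, $k\geq2$ (minimum, median) & $\Delta$ & $1/(1-\gamma)$\\
mean of the $k<m$ smallest entries & $\Delta$ & $1/(1-\gamma)$\\
\bottomrule
\end{tabular}
\end{small}
\medskip
\caption{Defects, and approximation thresholds for $\kappa=0$. The worst-case ratio of MP-FQI is $1/(1-\gamma)$ in every row.}
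\label{tab:ex}
\end{table}

For expected targets, the threshold depends on the transition weights only through the largest one.
It is below $2$ if the most likely successor has probability at least $\gamma$.
In the last two rows, $\Gamma(\erro)$ equals the right-hand side of~\eqref{eq:fqi} for every $\kappa$.
For these robust and risk-averse targets, MP-FQI thus has the best worst-case guarantee possible in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

The function $\Gamma$ need not be affine.
Take the risk-seeking aggregator $\phi(y)=\frac1\beta\log\big(\frac1m\sum_l\exp(\beta[y]_l)\big)$ with $\beta>0$.
The largest term carries at least a fraction $1/m$ of the sum, with equality at $y=0$. Hence
\[
\mu(\Delta)=-\frac1\beta\log\Big(\frac1m+\Big(1-\frac1m\Big)\exp(-\beta\Delta)\Big)\leq\frac{\log m}{\beta}.
\]
In this case, the excess $\Gamma(E)-E$ stays bounded as $\gamma\to1$.

\section{Final remarks}\label{sec:final}

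We have found the worst-case Bellman error of MP-FQI and the best guarantee available to any efficient algorithm with the same features.
The two differ most in the single-successor setting for which MP-FQI was designed, and they coincide for robust targets.

The results concern the empirical Bellman error.
They give no statistical guarantee, and we have not tested the algorithm numerically.
Nor do we claim a better worst-case bound on the loss of the greedy policy.
Indeed, consider a fully sampled, finite, deterministic problem with optimal Q-function $Q_\star$.
Since $R(\fp)\geq0$, the greedy policy of MP-FQI has a Q-function at least $Q_{\fp}$.
Lemma~\ref{lem:loc} gives $Q_{\fp}\geq Q_{\theta^\circ}\geq Q_\star-s/(1-\gamma)$ for every $s>2\erro$.
This policy therefore already obeys the loss bound $2\erro/(1-\gamma)$, although its own residual may certify only $2\erro/(1-\gamma)^2$.
Algorithm~\ref{alg:main} supplies the sharper certificate, together with a Q-function that attains it.

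Finally, the running time is polynomial in $1/\epsilon$, $\kappa$ and $1/(1-\gamma)$, and not in their logarithms.
We have not treated exact minimization, or data for which no finite $\kappa$ exists.

\appendix

\section{Technical proofs}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:mu}}
(i) For fixed $y$ and $l$, the function $\Delta\mapsto\phi(y)-\phi(y-\Delta(e-e_l))$ vanishes at $0$, is non-decreasing, and is $1$-Lipschitz.
These properties are preserved by the minimum over $l$ and the supremum over $y$.

(ii) Let $y=\bigvee_jy^j$. Every $y^j$ is at least $y-\Delta e$.
For each $l$, some $y^j$ agrees with $y$ in the $l$-th entry, and this vector satisfies $y^j\geq y-\Delta(e-e_l)$.
Therefore,
\[
\max_j\phi(y^j)\geq\max_l\phi\big(y-\Delta(e-e_l)\big)\geq\phi(y)-\mu(\Delta).
\]

(iii) The first claim follows from $y=\bigvee_l\big(y-\Delta(e-e_l)\big)$.
For the second, assume that $\mu(\Delta)=0$ for some $\Delta>0$.
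Given $y,y'\in\R^m$, put $w=y\wedge y'$, $c=\max\{\phi(y),\phi(y')\}$, and
\[
u_{j,k}=\big(y\wedge(w+j\Delta e)\big)\vee\big(y'\wedge(w+k\Delta e)\big),\qquad j,k=0,1,2,\ldots
\]
We show by induction on $j+k$ that $\phi(u_{j,k})\leq c$.
This holds when $j=0$ or $k=0$, because $u_{j,0}\leq y$ and $u_{0,k}\leq y'$.
The vectors $u_{j+1,k}$ and $u_{j,k+1}$ both lie between $u_{j,k}$ and $u_{j,k}+\Delta e$, and their maximum is $u_{j+1,k+1}$.
Part~(ii) thus gives the induction step.
For large $j$ and $k$, we have $u_{j,k}=y\vee y'$, so $\phi(y\vee y')\leq c$.
The reverse inequality holds by monotonicity, and hence $\phi$ is MP additive.

\subsection{Proof of Lemma~\ref{lem:loc}}
Take $\theta\in\Theta_s$, and let $A$ be the matrix obtained by stacking $F,M_1,\ldots,M_n$. Define
\[
[\theta^\circ]_j=\min\big\{[A\boxtimes\theta]_k-[A]_{k,j}\ :\ [A]_{k,j}>-\infty\big\},
\]
which is finite by Assumption~\ref{as:finite}.
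Then $\theta^\circ\geq\theta$ and $A\boxtimes\theta^\circ\leq A\boxtimes\theta$.
It follows that $A\boxtimes\theta^\circ=A\boxtimes\theta$, and so $\theta^\circ\in\Theta_s$.
Moreover, each index $j$ attains the maximum in some row of $A\boxtimes\theta^\circ$.

We claim that for each $j$ there is $i$ with $[F]_{i,j}>-\infty$ and
\begin{equation}\label{eq:active}
[F\boxtimes\theta^\circ]_i\leq[F]_{i,j}+[\theta^\circ]_j+\kappa.
\end{equation}
This is clear if $j$ attains the maximum in a row of $F$.
Otherwise, it does so at a successor $x$, which means that $[g]_j(x)$ is finite and $[g]_k(x)-[g]_j(x)\leq[\theta^\circ]_j-[\theta^\circ]_k$ for all $k$.
Combining this with~\eqref{eq:cover} gives~\eqref{eq:active}.

Since $R(\theta^\circ)\geq0$, we have $\theta^\circ\leq\D\theta^\circ$.
Iterating the monotone contraction $\D$ yields $\theta^\circ\leq\fp$.
Let $d=\max_j[\fp-\theta^\circ]_j$, let $j$ attain this maximum, and choose $i$ as in~\eqref{eq:active}. Then
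\begin{align*}
[F]_{i,j}+[\theta^\circ]_j+d&=[F]_{i,j}+[\fp]_j\leq[\T\fp]_i\leq[\T\theta^\circ]_i+\gamma d\\
&\leq[F\boxtimes\theta^\circ]_i+s+\gamma d\leq[F]_{i,j}+[\theta^\circ]_j+\kappa+s+\gamma d.
\end{align*}
Thus $(1-\gamma)d\leq s+\kappa$, that is, $d\leq\Delta_s$.

\subsection{Proof of Theorem~\ref{thm:fqi}}
Let $s>2\erro$. Then $\Theta_s\neq\emptyset$ by~\eqref{eq:span}. With $\theta^\circ$ from Lemma~\ref{lem:loc}, we have
\[
0\leq R(\fp)\leq\T\theta^\circ+\gamma\Delta_se-F\boxtimes\theta^\circ\leq(s+\gamma\Delta_s)e=\frac{s+\gamma\kappa}{1-\gamma}\,e.
\]
Letting $s$ decrease to $2\erro$ proves~\eqref{eq:fqi}.

For the equality, put $s=2E$ and
\[
F=\begin{pmatrix}0&\kappa\\-\infty&0\\-\infty&0\end{pmatrix},\qquad r=\begin{pmatrix}s+\kappa\\s\\0\end{pmatrix}.
\]
Let every row of $M_1$ and $M_2$ be $(0,0)$, and let every row of $M_3$ be $(-\infty,0)$.
Assumption~\ref{as:finite} holds, and~\eqref{eq:cover} holds with $i=1$ for $j=1$ and with $i=2$ for $j=2$.
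We have $R(0)=(s,s,0)\tr$, while every $\theta$ satisfies
\[
[R(\theta)]_2-[R(\theta)]_3=s+\gamma\big(\max\{[\theta]_1,[\theta]_2\}-[\theta]_2\big)\geq s.
\]
Hence $\erro=E$.
At $\theta=(\Delta_s,0)\tr$, the targets are $\T\theta=(\Delta_s,\,s+\gamma\Delta_s,\,0)\tr$.
Since $\Delta_s\geq\kappa$, this vector $\theta$ is the fixed point of $\D$.
Its residual is $(0,\,s+\gamma\Delta_s,\,0)\tr$, which gives equality in~\eqref{eq:fqi}.

\subsection{Proof of Proposition~\ref{prop:test}}
Each coordinate can be decremented at most $K$ times without failure, which gives the first claim.
Because $\theta$ only decreases, the following hold whenever the loop condition is evaluated:
\begin{equation}\label{eq:inv}
\lo\leq\theta\leq\hi,\qquad\T\theta\leq a\leq\T\theta+\delta e,\qquad F\boxtimes\theta\leq b\leq F\boxtimes\theta+\delta e.
\end{equation}
Each $\psi_{ij}$ is non-decreasing and $1$-Lipschitz.
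For any $\theta'$ with $\lo\leq\theta'\leq\hi$, the vectors $y_{ij}([\theta']_j)$, $j\in[1:p]$, lie between $M_i\boxtimes\lo$ and $M_i\boxtimes\lo+K\delta e$, and their maximum is $M_i\boxtimes\theta'$.
Monotonicity and Lemma~\ref{lem:mu}(ii) therefore give
\begin{equation}\label{eq:sandwich}
\max_j\psi_{ij}([\theta']_j)\leq[\T\theta']_i\leq\max_j\psi_{ij}([\theta']_j)+\gamma\mu(K\delta).
\end{equation}

Suppose that $\Theta_s\neq\emptyset$, and take $\theta^\circ$ from Lemma~\ref{lem:loc}.
Since $K\delta\geq\Delta_s+\delta$ and $\fp\leq\hi\leq\fp+\delta e$, we have $\lo\leq\theta^\circ\leq\hi$.
We show that $\theta\geq\theta^\circ$ throughout the run.
This is true initially. As long as it is true, \eqref{eq:inv} and~\eqref{eq:sandwich} imply that, for all $i$ and $j$,
\begin{align*}
[F]_{i,j}+[\theta^\circ]_j&\leq[F\boxtimes\theta^\circ]_i\leq[\T\theta^\circ]_i\leq[a]_i,\\
\psi_{ij}([\theta^\circ]_j)&\leq[\T\theta^\circ]_i\leq[F\boxtimes\theta^\circ]_i+s\leq[b]_i+s.
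\end{align*}
Comparing with~\eqref{eq:viol}, we see that a violated pair $(i,j)$ has $[\theta]_j-\delta>[\theta^\circ]_j$.
The decrement thus preserves $\theta\geq\theta^\circ\geq\lo$, and the test does not fail.

Finally, suppose that the test returns $\theta$, whether or not $\Theta_s$ is empty. No pair is then violated.
The first condition in~\eqref{eq:viol} gives $F\boxtimes\theta\leq a+\delta e\leq\T\theta+2\delta e$.
The second gives
\[
\psi_{ij}([\theta]_j)\leq[b]_i+s+\delta\leq[F\boxtimes\theta]_i+s+2\delta,\qquad\forall i,j.
\]
By~\eqref{eq:sandwich}, all residuals lie in the interval $[-2\delta,\ s+2\delta+\gamma\mu(K\delta)]$.
Since $K\delta\leq\Delta_s+2\delta$, Lemma~\ref{lem:mu}(i) yields
\[
\spn R(\theta)\leq s+\gamma\mu(\Delta_s)+6\delta=2\,\Gamma(s/2)+6\delta.
\]

\subsection{Proof of Theorem~\ref{thm:acc}}
Since $\D$ is a $\gamma$-contraction, the first line stops with $\Vert\theta-\fp\Vert_\infty\leq\delta/2$. Hence $\fp\leq\hi\leq\fp+\delta e$.
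By Proposition~\ref{prop:test} and~\eqref{eq:span}, the test can fail only at levels $s\leq2\erro$.
Both loops therefore terminate, and $s_-\leq2\erro$ holds throughout.
At the end, $\textsc{Test}(s_+)$ succeeds and $s_+\leq2\erro+\delta$.
By Lemma~\ref{lem:mu}(i), we have $\Gamma(E+c)\geq\Gamma(E)+c$ for $c\geq0$. The centered output thus satisfies
\[
\err(\theta)\leq\Gamma(\erro+\delta/2)+3\delta\leq\Gamma(\erro+\epsilon).
\]
The last claim follows from Lemma~\ref{lem:mu}(iii).

\subsection{Proof of Theorem~\ref{thm:comp}}
We first implement one test in $\ord(nmpK\log(2p))$ operations.
Store each of the $n(m+1)$ maxima in $F\boxtimes\theta$ and $M_i\boxtimes\theta$ in a balanced binary tree with $p$ leaves.
Store also the vectors $M_i\boxtimes\lo$, and keep the violated pairs in a doubly linked list with a table of pointers.
Whether $(i,j)$ is violated depends only on the current values of $[\theta]_j$, $[a]_i$ and $[b]_i$, and it can be checked in $\ord(m)$ operations.
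Initialization costs $\ord(nmp)$.

After a decrement of $[\theta]_j$, we update the trees, recompute $\T\theta$, and recheck the $n$ pairs containing $j$.
This costs $\ord(nm\log(2p))$ and happens at most $pK+1$ times.
After a refresh of row $k$, we recheck the $p$ pairs containing $k$, at a cost of $\ord(mp)$.
A refresh increases neither $[a]_k$ nor $[b]_k$, and it lowers one of them by more than $\delta$.
Both stay within $K\delta$ of their initial values.
There are thus at most $2nK$ refreshes in total, and the bound for one test follows.

Every tested level is at most $\max\{\delta,4\erro\}$.
Consequently, there are $\ord(\log(2+\erro/\epsilon))$ tests, and each has $K=\ord\big((1+(\erro+\kappa)/\epsilon)/(1-\gamma)\big)$.

\subsection{Proof of Lemma~\ref{lem:sets}}
We may assume that the formula has at least one clause and no empty clause.
Let $\Lambda$ be the set of all literals over its variables.
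Let $\mathcal C_1$ be the family of clauses, viewed as subsets of $\Lambda$, and let $\mathcal N_1$ be the family of complementary pairs of literals.
With $\mathcal A$ standing for either $\mathcal C$ or $\mathcal N$, define families of subsets of $\Lambda^{t+1}$ recursively by
\[
\mathcal A_{t+1}=\Big\{\bigcup_{\ell\in A}\{\ell\}\times A_\ell\ :\ A\in\mathcal A_1,\ A_\ell\in\mathcal A_t\text{ for each }\ell\in A\Big\}.
\]
We take $(\mathcal V,\mathcal C,\mathcal N)=(\Lambda^t,\mathcal C_t,\mathcal N_t)$.
The members of $\mathcal N_t$ have size $2^t$.
Since $|\mathcal A_{t+1}|\leq|\mathcal A_1||\mathcal A_t|^3$, the construction takes polynomial time for fixed $t$.

(i) Let $L_1$ be the set of true literals of a satisfying assignment.
It hits $\mathcal C_1$ and meets each member of $\mathcal N_1$ exactly once.
By induction on $t$, the Cartesian power $L_1^t$ has the same properties for $\mathcal C_t$ and $\mathcal N_t$.

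(ii) We use induction on $t$.
A set of literals that hits $\mathcal C_1$ and contains no complementary pair extends to a satisfying assignment. This settles the case $t=1$.
Now let $L\subset\Lambda^{t+1}$ hit $\mathcal C_{t+1}$.
Call a literal $\ell$ \emph{good} if the section $L^{(\ell)}=\{v:(\ell,v)\in L\}$ hits $\mathcal C_t$.
If a clause $A$ had no good literal, we could choose for each $\ell\in A$ a set $A_\ell\in\mathcal C_t$ disjoint from $L^{(\ell)}$.
The resulting member of $\mathcal C_{t+1}$ would be disjoint from $L$, a contradiction.
The good literals therefore hit $\mathcal C_1$, and so they contain a complementary pair.
By the induction hypothesis, each of the two corresponding sections contains a member of $\mathcal N_t$.
Together, these give a member of $\mathcal N_{t+1}$ contained in $L$.

\subsection{Proof of Theorem~\ref{thm:hard}}
Put $s=2E$ and $\Delta=\Delta_s$.

\emph{Step 1: constants.}
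By~\eqref{eq:mu}, there is $y\in\R^m$ such that
\[
\phi(y)-\lambda\geq\mu(\Delta)-\epsilon,\qquad\text{where }\lambda\Let\max_l\phi\big(y-\Delta(e-e_l)\big).
\]
For each $l$, we have $\phi(y-\Delta(e-e_l))\leq\lambda\leq\phi(y)$.
By continuity, there is a point $y^l$ on the segment from $y-\Delta(e-e_l)$ to $y$ at which $\phi$ equals $\lambda$. Thus
\begin{equation}\label{eq:yl}
\phi(y^l)=\lambda,\qquad y-\Delta e\leq y^l\leq y,\qquad\textstyle\bigvee_ly^l=y.
\end{equation}
These constants do not depend on the formula. We treat them as real numbers and round them in Step~6.

\emph{Step 2: the data.}
Apply Lemma~\ref{lem:sets} with $2^t\geq m$, and split each $N\in\mathcal N$ into $m$ nonempty blocks $N_1,\ldots,N_m$.
The features are indexed by $\{0\}\cup\mathcal V$.
For $A\subset\mathcal V$, let $\alpha_A$ be the vector with entries $0$ on $\{0\}\cup A$ and $-\Delta$ elsewhere, and write $\xi_A=\alpha_A\tr\boxtimes\theta$.
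For nonempty $A$, we have $\xi_A=\max_{v\in A}\xi_{\{v\}}$.

There is one action, so $g=f$.
We specify a state by its value, which is an MP-linear form in $\theta$; the coefficients of this form are its feature vector.
Each sample has its own state $z_i$, and there are three types of samples:
\begin{center}
\begin{small}
\begin{tabular}{llll}
\toprule
Sample & $Q_\theta(z_i)$ & Reward & Successor values $M_i\boxtimes\theta$\\
\midrule
$v\in\mathcal V$ & $\max\{\xi_{\{v\}},\,[\theta]_0+\kappa\}$ & $s+\kappa$ & $\xi_{\{v\}}\,e$\\
$C\in\mathcal C$ & $\xi_\emptyset$ & $-\gamma\Delta$ & $\xi_C\,e$\\
$N\in\mathcal N$ & $\xi_\emptyset$ & $s-\gamma\lambda$ & $\bigvee_l\big(y^l+(\xi_{N_l}-\Delta)e\big)$\\
\bottomrule
\end{tabular}
\end{small}
\end{center}

\emph{Step 3: the assumptions.}
All feature values are finite, so Assumption~\ref{as:finite} holds.
The feature vector $g$ of each successor is an MP-linear combination of vectors $\alpha_A$.
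Whatever the coefficients of this combination, it satisfies
\begin{equation}\label{eq:range}
[g]_0-\Delta\leq[g]_k\leq[g]_0,\qquad\forall k.
\end{equation}
In particular, $[g]_k-[g]_j\geq-\Delta$ and $[g]_0-[g]_j\geq0$ for all $j$ and $k$.
For $j=0$, take any sample $C$; the left-hand side of~\eqref{eq:cover} equals $-\Delta$ for all $k\neq0$.
For $j=v$, take the sample $v$; the left-hand side equals $\kappa$ for $k=0$ and $-\Delta$ for $k\notin\{0,v\}$.
The case $k=j$ is trivial, so Assumption~\ref{as:cover} holds.

\emph{Step 4: satisfiable formulas.}
Take $L$ from Lemma~\ref{lem:sets}(i). Set $[\theta]_v=\Delta$ for $v\in L$, and set all the other entries to $0$.
Then $\xi_A=\Delta$ if $A$ meets $L$, and $\xi_A=0$ otherwise.
Since $\Delta\geq\kappa$, the residual of a sample $v\in L$ is $s+\kappa+\gamma\Delta-\Delta=0$.
The residual of a sample $v\notin L$ is $s$, and that of a sample $C$ is $0$.
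For a sample $N$, exactly one block $N_l$ meets $L$.
By~\eqref{eq:yl}, we have $y^k-\Delta e\leq y^l$ for all $k$, so the vector of successor values is $y^l$.
The residual is then $s-\gamma\lambda+\gamma\phi(y^l)=s$.
All residuals therefore lie in $[0,s]$.

\emph{Step 5: unsatisfiable formulas.}
Let $\theta$ be arbitrary, and let $C^*$ attain $\zeta=\min_{C\in\mathcal C}\xi_C$.
The set $L=\{v:\xi_{\{v\}}\geq\zeta\}$ hits $\mathcal C$, so it contains some $N\in\mathcal N$ by Lemma~\ref{lem:sets}(ii).
Then $\xi_{N_l}\geq\zeta$ for all $l$.
By~\eqref{eq:yl}, the vector of successor values of the sample $N$ is at least $y+(\zeta-\Delta)e$. Hence
\[
[R(\theta)]_N\geq s+\gamma\big(\phi(y)-\lambda\big)+\gamma(\zeta-\Delta)-\xi_\emptyset,\qquad[R(\theta)]_{C^*}=\gamma(\zeta-\Delta)-\xi_\emptyset.
\]
Subtracting, we obtain $\spn R(\theta)\geq s+\gamma\mu(\Delta)-\epsilon=2\,\Gamma(E)-\epsilon$.

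\emph{Step 6: rounding.}
Replace $\lambda$ and the entries of $y^1,\ldots,y^m$ by fixed rational numbers within distance $\epsilon/4$.
The data become rational and computable in polynomial time, and Step~3 remains valid.
Each residual changes by at most $\epsilon/2$, uniformly in $\theta$.
By~\eqref{eq:span}, Step~4 now gives $\erro\leq E+\epsilon/2$, and Step~5 gives $\erro\geq\Gamma(E)-\epsilon$.

\emph{Step 7: sampling the successors.}
Let $\kappa=0$. For each successor $x$ in the rounded data, add a sample at $x$ with the reward $(1-\gamma)([g]_0(x)+\Delta)$ and with all $m$ successors equal to $x$.
This creates no new successors and cannot decrease $\erro$.
For the vector $\theta$ of Step~4, the value of $x$ lies in $[[g]_0(x),[g]_0(x)+\Delta]$ by~\eqref{eq:range}.
The new residuals thus lie in $[0,(1-\gamma)\Delta]=[0,s]$, and both bounds on $\erro$ persist.

\subsection{Proof of Corollary~\ref{cor:dich}}
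The first claim is contained in Theorems~\ref{thm:acc} and~\ref{thm:comp}.
If $\phi$ is not MP additive, then Lemma~\ref{lem:mu}(iii) gives $\Gamma(1)>1$ for $\kappa=0$.
Choose $c\in(1,\Gamma(1))$ and a rational $\epsilon>0$ with $c(1+\epsilon)<\Gamma(1)-\epsilon$, and apply Theorem~\ref{thm:hard} with $E=1$.

\subsection{Proof of Corollary~\ref{cor:ratio}}
Positive homogeneity gives $\mu(\Delta)=\mu(1)\Delta$, and hence $\Gamma(E)=\rho E$.
Since $\err(\theta)$ can be evaluated in polynomial time, the lower bound follows from Theorem~\ref{thm:hard} as in the preceding proof.

For the upper bound, we first compute $\fp$ exactly.
The gradient of each linear piece of $\phi$ is a probability vector, because $\phi$ is monotone and commutes with constant shifts.
Selecting minimizers, maximizers and linear pieces that are active at $\fp$, we obtain $\fp=q+\gamma P\fp$.
Here $P$ is a stochastic matrix, and the entries of $q$ and $P$ have polynomial bit length.
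As $I-\gamma P$ is invertible, Cramer's rule gives an a priori polynomial bound on the bit length of $\fp$.
We can therefore recover $\fp$ by continued fraction rounding after polynomially many iterations of $\D$.

Let $S=\err(\theta^{(\infty)})$. Theorem~\ref{thm:fqi} gives $(1-\gamma)S\leq\erro\leq S$.
If $S=0$, return $\theta^{(\infty)}$.
Otherwise, run Algorithm~\ref{alg:main} with $\epsilon=\eta(1-\gamma)S\leq\eta\erro$.
Its output has error at most $\rho(\erro+\epsilon)\leq(1+\eta)\rho\,\erro$.
Since $\erro/\epsilon\leq1/(\eta(1-\gamma))$, the number of operations is polynomial by Theorem~\ref{thm:comp}.
Every parameter visited by a test differs from $\hi$ by at most $K+1$ steps of size $\delta$ in each entry, so all numbers have polynomial bit length.

\end{document}
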